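\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\CH}{\mathcal{CH}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Algorithmic Cardinality Bounds for\\ Capacity-Approaching Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless channel with $n$ inputs and $m$ outputs has a capacity-achieving input distribution on at most $m$ letters. It is known that no computable function assigns an optimal input distribution to every channel, although rates arbitrarily close to capacity are easy to reach. This paper asks how many letters an algorithm needs to reach such rates when its result must depend only on the channel and not on the channel's description. Let $n>m\geq2$. It is shown that on computable channels the answer is exactly $m+1$. More precisely, for $2\leq s\leq m$ letters the infimum of the worst-case rate loss is $\log\frac{m}{s-1}$, compared with $\log\frac{m}{s}$ without a computability requirement. If the algorithm must accept every real channel, given by an oracle, then all $n$ letters are needed. Finally, on the channels of effective Hausdorff dimension at most $\alpha$, the number of letters needed to approach capacity is shown to be exactly $\min\{n,\,m+1+\lfloor\alpha\rfloor\}$.
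\end{abstract}

\begin{IEEEkeywords}
Cardinality bound, input distribution, Turing machine, effective dimension, fixed point theorem.
\end{IEEEkeywords}

% =====================================================================
\section{Introduction}

The capacity of a discrete memoryless channel (DMC) is the largest mutual information that an input distribution can produce. The support of this distribution is the set of signals that the transmitter has to generate, so a small support is desirable. A classical consequence of Carath\'eodory's theorem is that $m$ input letters suffice for a channel with $m$ outputs, however large the input alphabet is \cite[Cor.~3 to Thm.~4.5.1]{Gallager}. This \emph{cardinality bound} is an existence statement about one channel at a time. It does not say how the letters are to be chosen as the channel varies.

The standard numerical method for the capacity, due to Blahut \cite{Blahut} and Arimoto \cite{Arimoto}, keeps every letter of its initial distribution in use. The selection of a few letters has therefore been studied separately, cf. for example \cite{Mezghani,Schmeink}. Egger \emph{et al.} \cite{Egger} bound the capacity lost by restricting a DMC to a given set of letters and propose a clustering method for choosing this set. Barletta and Dytso \cite{Barletta} study the smallest support of a nearly optimal input for the amplitude-constrained Gaussian channel.

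The dependence of the input distribution on the channel was examined from the viewpoint of computability by Boche, Schaefer, and Poor \cite{BSP}. For at least three inputs and two outputs, they prove that no function mapping each computable channel to a capacity-achieving input is Banach-Mazur computable, and that no such function can be computably approximated with a uniform $\ell_1$-error below $\frac12$. Lee, Boche, and Kutyniok \cite{Lee} extend this to many other optimization problems. These results concern the distance to an optimizer. They do not limit the \emph{rate}, since a fixed, large number of Blahut-Arimoto iterations defines a computable function whose rate is within $\epsilon$ of capacity on every channel. That function, however, uses all $n$ input letters.

In this paper we ask whether the cardinality bound can be met by a computable function when a small loss in rate is tolerated. To our knowledge, this question has not been considered before. As in \cite{BSP}, the algorithm has to compute a function of the channel. Two terminals holding different descriptions of the same channel then arrive at the same distribution without communicating.

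We determine the infimum of the worst-case rate loss with $s$ letters. For $n>m\geq2$ the results are as follows, where $\lambda(k)=\log\frac mk$ with $k$ clipped to the interval $[1,m]$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Function & Loss with $s\leq n$ letters & Letters for vanishing loss\\ \hline
arbitrary (classical) & $\lambda(s)$ & $m$\\
computable on computable channels & $\lambda(s-1)$ & $m+1$\\
oracle computable on channels of dimension $\leq\alpha$ & $\lambda(s-d)$, if $n\geq m+d$ & $\min\{n,m+d\}$\\
oracle computable on all channels & $\log\min\{m,n-s+1\}$ & $n$
\end{tabular}
\end{center}
Here $d=\lfloor\alpha\rfloor+1$, and the dimension of a channel is the asymptotic number of program bits needed per bit of precision. In the model of \cite{BSP}, computability thus costs exactly one letter. On the set of all channels, no algorithm has a better worst case than one that fixes its $s$ letters before seeing the channel.

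The difference between these two cases is related to Orevkov's theorem that Brouwer's fixed point theorem fails on computable points \cite{Orevkov}. The closest earlier result in this direction is due to Kihara \cite{Kihara}, who deduces that in computable mathematics every Polish space is at most one-dimensional. This suggests mixing two optimal inputs at a time, which would take $2m$ letters. The sharp values require a different construction, which builds on three known ideas: coverings of the computable points by very small balls \cite{KreiselLacombe}, perturbation as a remedy for degeneracy in linear programming \cite{Charnes}, and an entropic analogue of the $k$-support norm \cite{Argyriou}. The converse uses a halting argument of the kind in \cite{BSP} and, in higher dimensions, computable homological invariants in the spirit of \cite{Brattka}.

Section~\ref{sec:framework} reviews the notions of computability and Section~\ref{sec:model} introduces the system model. Section~\ref{sec:computable} settles the question for computable channels and Section~\ref{sec:beyond} for larger classes of channels. Section~\ref{sec:conclusion} concludes the paper.

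\subsection*{Notation}
Logarithms are to the base $2$; $H(\cdot)$, $h_2(\cdot)$, and $D(\cdot\|\cdot)$ denote entropy, binary entropy, and relative entropy; $\sP(\sX)$ is the set of distributions on $\sX$ and $\supp p=\{x:p_x>0\}$; $\|\cdot\|$ is the largest absolute value of an entry and $\|\cdot\|_2$ is the Euclidean norm; $t^+=\max\{t,0\}$. A rational box is a product of closed intervals with rational endpoints.

% =====================================================================
\section{Computability Framework}
\label{sec:framework}

We use standard notions of computable analysis \cite{Weihrauch}. A \emph{name} of a real vector $v$ is a sequence of rational vectors $(v^{(j)})_j$ with $\|v-v^{(j)}\|\leq2^{-j}$. The vector is \emph{computable} if a Turing machine generates a name of it, and a program doing so is a \emph{representation} of $v$. A sequence of vectors is computable if a single machine generates names of all its members.

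\begin{definition}
A vector-valued function $f$ on a set $\sD$ of computable vectors is \emph{Borel-Turing computable} if a Turing machine turns every representation of every $v\in\sD$ into a representation of $f(v)$. It is \emph{Banach-Mazur computable} if it maps computable sequences in $\sD$ to computable sequences.
\end{definition}

These are the notions used in \cite{BSP}. A non-computable argument has no finite representation, but it can be supplied to a machine with increasing precision.

\begin{definition}
A vector-valued function $f$ on a set $\sD$ of real vectors is \emph{oracle computable} if a Turing machine, given any name of any $v\in\sD$ as an oracle, generates a name of $f(v)$.
\end{definition}

On computable arguments, oracle computability implies Borel-Turing computability, which implies Banach-Mazur computability. Oracle computable functions are continuous on their domains and closed under composition. On a compact rational polyhedron inside the domain, their extreme values and a modulus of uniform continuity can be computed, uniformly in the polyhedron and in any parameters \cite{Weihrauch}.

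We also need a measure of how far a channel is from being computable. For a channel $V$ with rational entries, let $K(V)$ be the length of a shortest binary program that prints $V$ on a fixed optimal universal machine.

\begin{definition}
The \emph{dimension} of a channel $W$ is
\[
\dim W=\liminf_{j\to\infty}\frac1j\min\big\{K(V):V\text{ a rational channel},\ \|V-W\|\leq2^{-j}\big\}.
\]
\end{definition}

This is the effective Hausdorff dimension of the point $W$ \cite{LutzMayordomo}. Only the definition will be used. A computable channel has dimension $0$, since $O(\log j)$ bits suffice at precision $2^{-j}$. Every channel with $n$ inputs and $m$ outputs has dimension at most $n(m-1)$.

% =====================================================================
\section{System Model and Cardinality Bound}
\label{sec:model}

\subsection{Communication System Model}

Let $\sX=\{1,\dots,n\}$ and $\sY=\{1,\dots,m\}$ with $n,m\geq2$. We write $\CH$ for the set of channels from $\sX$ to $\sY$, $\CH_c$ for the computable ones, and $\CH_\alpha$ for those of dimension at most $\alpha$. Thus $\CH_c\subset\CH_0$. The rows of $W$ are $W_x=W(\cdot|x)$, and $pW$ is the output distribution for the input $p$. The mutual information and the capacity are
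\[
I(p,W)=H(pW)-\sum_xp_xH(W_x),\qquad C(W)=\max_{p\in\sP(\sX)}I(p,W).
\]

\begin{definition}
Let $\sD\subset\CH$. A function $F:\sD\to\sP(\sX)$ is \emph{$s$-sparse} if $|\supp F(W)|\leq s$ for all $W\in\sD$. Its \emph{loss} is
\[
\sup_{W\in\sD}\big[C(W)-I(F(W),W)\big].
\]
The infimum of the loss over $s$-sparse functions is denoted by
\begin{itemize}
\item $L(s)$ for arbitrary functions on $\CH$,
\item $L_{\rm BT}(s)$ and $L_{\rm BM}(s)$ for Borel-Turing and Banach-Mazur computable functions on $\CH_c$,
\item $L_\alpha(s)$ and $L_{\rm all}(s)$ for oracle computable functions on $\CH_\alpha$ and on $\CH$.
\end{itemize}
\end{definition}

Clearly $L_{\rm BM}(s)\leq L_{\rm BT}(s)\leq L_0(s)$. For an integer $k$ we set
\[
\lambda(k)=\log\frac{m}{\min\{m,\max\{k,1\}\}}.
\]

\subsection{The Cardinality Bound}

Without a computability requirement, the loss follows from classical facts. For $n\geq m$ and $s\geq1$,
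\begin{equation}
\label{eq:classical}
L(s)=\lambda(s).
\end{equation}
Indeed, $I(p,W)\leq\log|\supp p|$, so any channel of capacity $\log m$ gives $L(s)\geq\lambda(s)$. Conversely, every $W$ has an optimal input $p$ on at most $m$ letters, and $D(W_x\|pW)=C(W)$ on its support \cite[Thm.~4.5.1 and Cor.~3]{Gallager}. Let $S$ consist of the $s$ most likely letters, where we may assume $s\leq m$, and let $p'=p(\cdot|S)$. Then $p(S)\geq s/m$ and $p'W\leq pW/p(S)$, so that
\[
I(p',W)=\sum_xp'_xD(W_x\|p'W)\geq C(W)+\log p(S)\geq C(W)-\lambda(s).
\]

% =====================================================================
\section{Sparse Input Distributions for Computable Channels}
\label{sec:computable}

For $n\geq3$, no Banach-Mazur computable function on $\CH_c$ has loss exactly zero \cite{BSP}. We therefore tolerate an arbitrarily small loss and ask for sparsity instead.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
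{\bf Question 1:} Let $n>m$. Is there, for every $\epsilon>0$, an $m$-sparse Borel-Turing computable function on $\CH_c$ with loss at most $\epsilon$? If not, how many letters are needed, and what is lost with fewer?
\end{tcolorbox}

The following theorem answers all three parts.

\begin{theorem}
\label{thm:computable}
Let $n>m\geq2$ and $s\geq1$. Then
\[
L_{\rm BT}(s)=L_{\rm BM}(s)=\lambda(s-1).
\]
\end{theorem}
\begin{IEEEproof}
See the end of Section~\ref{sec:converse}.
\end{IEEEproof}

\begin{corollary}
\label{cor:computable}
Let $n>m\geq2$. For every $\epsilon>0$ there is an $(m+1)$-sparse Borel-Turing computable function on $\CH_c$ with loss at most $\epsilon$. Every $m$-sparse Banach-Mazur computable function on $\CH_c$ has loss at least $\log\frac{m}{m-1}$.
\end{corollary}
\begin{IEEEproof}
Take $s=m+1$ and $s=m$.
\end{IEEEproof}

We prove both halves of Theorem~\ref{thm:computable} with an additional integer parameter $d\geq1$. The theorem needs only $d=1$, and the general case is used in Section~\ref{sec:beyond}.

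\subsection{Preliminary Considerations}

We first describe a concave program whose solution is nearly as good as \eqref{eq:classical} allows and is sparse for most choices of small letter costs. Fix integers $1\leq k\leq m$ and $d\geq1$, and let $\epsilon>0$. Choose rationals $\beta\in(0,\frac12]$ and $\delta\in(0,1]$ such that
\[
2\delta+2\omega\leq\epsilon,\qquad\text{where }\omega=h_2(\beta)+\beta\log m.
\]
Put $b=\beta/m$ and $\tilde W(y|x)=(1-\beta)W(y|x)+b$. Mixing a distribution with the uniform one, the latter with weight $\beta$, raises its entropy by an amount in $[0,\omega]$. Applying this to both terms of the mutual information gives
\begin{equation}
\label{eq:smoothing}
|I(p,\tilde W)-I(p,W)|\leq\omega.
\end{equation}
We replace the output entropy by the concave function
\[
\Psi(q)=\min_{u\in U}\sum_yq_y\log\frac1{u_y},\qquad
U=\Big\{u\in[b,1]^m:\sum_{y\in A}u_y\leq1\text{ for all }A\subset\sY,\ |A|=k\Big\}.
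\]
The point of this replacement is that the minimizer has only $k$ free parameters.

\begin{lemma}
\label{lem:psi}
Let $q\in\sP(\sY)$ have all entries at least $b$. Then $H(q)-\log\frac mk\leq\Psi(q)\leq H(q)$, and every minimizer $u$ has $m-k+1$ equal entries.
\end{lemma}
\begin{IEEEproof}
The upper bound holds because $q\in U$. Averaging the constraints gives $\sum_yu_y\leq m/k$ for all $u\in U$. The log-sum inequality then gives $\sum_yq_y\log(q_y/u_y)\geq-\log\frac mk$, which is the lower bound. Now order a minimizer so that $u_1\geq\dots\geq u_m$. Raising $u_{k+1},\dots,u_m$ to $u_k$ keeps $u$ in $U$. It strictly lowers the objective unless these entries already equal $u_k$.
\end{IEEEproof}

Let $\Theta=[0,\delta]^n$, with the uniform probability measure $\mu$. For a cost vector $\theta\in\Theta$ and $\eta\in(0,\delta]$ define
\begin{equation}
\label{eq:program}
P(W,\theta,\eta)=\operatorname*{arg\,max}_{p\in\sP(\sX)}\Big[\Psi(p\tilde W)-\sum_xp_xH(\tilde W_x)-\sum_xp_x\theta_x-\frac\eta2\|p\|_2^2\Big].
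\end{equation}

\begin{lemma}
\label{lem:rate}
The function $P$ is well defined and oracle computable on $\CH\times\Theta\times(0,\delta]$, and
\[
I\big(P(W,\theta,\eta),W\big)\geq C(W)-\log\tfrac mk-\epsilon.
\]
\end{lemma}
\begin{IEEEproof}
The objective is $\eta$-strongly concave. Hence the maximizer is unique, and any $p$ whose value is within $\eta\xi^2/2$ of the maximum is within Euclidean distance $\xi$ of it. The objective and its maximum are oracle computable, so a search finds such a rational $p$ for any given $\xi>0$.

By Lemma~\ref{lem:psi}, the objective lies between $I(p,\tilde W)-\log\frac mk-2\delta$ and $I(p,\tilde W)$. Therefore $I(P,\tilde W)\geq C(\tilde W)-\log\frac mk-2\delta$, and \eqref{eq:smoothing} gives the claim.
\end{IEEEproof}

The next lemma bounds the set of costs that can produce a large support somewhere on a ball of channels.

\begin{lemma}
\label{lem:bad}
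There is a rational constant $c=c(n,m,k,d,\beta,\delta)$ with the following property. From a rational channel $V$ and a rational $r\in(0,1]$ one can compute a finite union $B(V,r)\subset\Theta$ of rational boxes such that $\mu(B(V,r))\leq cr^d$ and
\[
|\supp P(W,\theta,\eta)|\leq k+d
\]
whenever $\|W-V\|\leq r$, $0<\eta\leq\min\{\delta,r\}$, and $\theta\in\Theta$ differs in at most one coordinate from a point of $\Theta\setminus B(V,r)$.
\end{lemma}
\begin{IEEEproof}
Fix an integer $R\geq2\log\frac1b+2$. For $z\in\mathbb R^m$ let
\[
\Lambda_x(W,z)=\sum_y\tilde W(y|x)z_y-H(\tilde W_x).
\]
Let $G$ be the set of vectors in $[-R,R]^m\cap r\mathbb Z^m$ that have $m-k+1$ equal entries. Then $|G|\leq2^m(3R/r)^k$. For $z'\in G$ and $x\in\sX$, compute a rational $a_x(z')$ within $r$ of $\Lambda_x(V,z')$. With $c_0=2mR+3$, let $B(V,r)$ be the union of the boxes
\[
\big\{\theta\in\Theta:|\theta_x-a_x(z')|\leq c_0r\text{ for all }x\in S\big\}
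\]
over all $z'\in G$ and all $S\subset\sX$ with $|S|=k+d$. Then
\[
\mu(B(V,r))\leq2^{m+n}\Big(\frac{3R}{r}\Big)^k\Big(\frac{2c_0r}{\delta}\Big)^{k+d}=cr^d,
\]
where the last equality defines $c$.

Let $W,\theta,\eta$ be as in the statement and $p=P(W,\theta,\eta)$. With the definition of $\Psi$ inserted, \eqref{eq:program} is a max-min problem for a continuous function that is concave in $p$ and convex in $u$, over compact convex sets. By the minimax theorem, $p$ is part of a saddle point $(p,u)$. Since $u$ is a minimizer for $q=p\tilde W$, it has $m-k+1$ equal entries. Since $p$ is a maximizer for this $u$, there is a number $\nu$ with
\[
\sum_y\tilde W(y|x)\log\frac1{u_y}-H(\tilde W_x)-\theta_x-\eta p_x=\nu\qquad\text{for all }x\in\supp p.
\]
This forces $-\log m-2\leq\nu\leq\log\frac1b$. As $\log m\leq\log\frac1b$, the vector with entries $z_y=\log\frac1{u_y}-\nu$ lies in $[-R,R]^m$. Moreover, $|\theta_x-\Lambda_x(W,z)|=\eta p_x\leq r$ on $\supp p$.

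Round the entries of $z$ toward zero to multiples of $r$. This gives a vector $z'\in G$. The function $-t\log t$ is $R$-Lipschitz on $[b,1]$, so
\[
|\Lambda_x(W,z)-\Lambda_x(V,z')|\leq mRr+r+mRr.
\]
Hence $|\theta_x-a_x(z')|\leq c_0r$ for all $x\in\supp p$.

Finally, let $\theta'\in\Theta\setminus B(V,r)$ agree with $\theta$ outside a coordinate $x_0$. If $|\supp p|>k+d$, choose $S\subset\supp p\setminus\{x_0\}$ of size $k+d$. The box belonging to $z'$ and $S$ then contains $\theta'$, a contradiction.
\end{IEEEproof}

The channels of dimension less than $d$ can be covered by balls for which these bounds have a small sum.

\begin{lemma}
\label{lem:cover}
For every rational $\rho>0$ one can compute rational channels $V_i$ and rationals $r_i\in(0,1]$, $i\geq1$, such that $\sum_ir_i^d\leq\rho$ and every $W$ with $\dim W<d$ satisfies $\|W-V_i\|<r_i/2$ for some $i$.
\end{lemma}
\begin{IEEEproof}
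See Appendix~\ref{app:cover}.
\end{IEEEproof}

\subsection{Computability of Sparse Input Distributions}

Most cost vectors avoid all the sets $B(V_i,r_i)$, but there need not be a computable one that does. We use a computable path of cost vectors instead, which takes more and more of these sets into account. It moves one coordinate at a time, as Lemma~\ref{lem:bad} permits.

\begin{lemma}
\label{lem:path}
Let $B_1,B_2,\ldots\subset\Theta$ be a computable sequence of finite unions of rational boxes with $\mu(B_t)\leq\frac1{16(n+1)}$. There is an oracle computable path $\theta:[1,\infty)\to\Theta$ such that, for all integers $t\geq1$ and all $\tau\in[t,t+1]$, the vector $\theta(\tau)$ differs in at most one coordinate from a point of $\Theta\setminus B_t$.
\end{lemma}
\begin{IEEEproof}
Call a pair $(\theta,\theta')\in\Theta^2$ \emph{$t$-admissible} if none of the $n+1$ vectors
\begin{equation}
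\label{eq:hybrid}
(\theta'_1,\dots,\theta'_j,\theta_{j+1},\dots,\theta_n),\qquad j=0,\dots,n,
\end{equation}
lies in $B_t$. Under $\mu\otimes\mu$ each of these vectors has distribution $\mu$. The pairs that are not $t$-admissible therefore have measure at most $\frac1{16}$. Call $\theta$ \emph{$t$-safe} if the set of $\theta'$ for which $(\theta,\theta')$ is not $t$-admissible has measure at most $\frac14$. By Markov's inequality, the $t$-safe vectors have measure at least $\frac34$.

Choose a $1$-safe $\theta^{(1)}$. Given a $t$-safe $\theta^{(t)}$, choose a $(t+1)$-safe $\theta^{(t+1)}$ such that $(\theta^{(t)},\theta^{(t+1)})$ is $t$-admissible. The possible choices have measure at least $\frac12$, so one exists.

These choices can be made effectively. The endpoints of the boxes of $B_t$ and $B_{t+1}$ cut $\Theta$ into finitely many cells, each a product of rational points and intervals with rational endpoints. Admissibility and safety depend only on the cells of the vectors involved, and the cells have rational measures. Both properties can thus be decided exactly, and every cell contains a rational point.

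On $[t,t+1]$, let $\theta(\tau)$ run linearly through the vectors \eqref{eq:hybrid} of the pair $(\theta^{(t)},\theta^{(t+1)})$, spending time $1/n$ on each of the $n$ segments. Only one coordinate changes on each segment.
\end{IEEEproof}

\begin{proposition}
\label{prop:achievability}
Let $1\leq k\leq m$, $d\geq1$, and $\epsilon>0$. There is a $(k+d)$-sparse oracle computable function on $\{W\in\CH:\dim W<d\}$ with loss at most $\log\frac mk+\epsilon$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:cover} with $\rho=\frac1{16(n+1)c}$. By Lemma~\ref{lem:bad}, the sets $B_t=\bigcup_{i\leq t}B(V_i,r_i)$ satisfy the hypothesis of Lemma~\ref{lem:path}. Let $\theta(\tau)$ be the resulting path. Let $\eta(\tau)$ interpolate linearly between the values $\eta(t)=\min\{\delta,r_1,\dots,r_t\}$ at the integers $t\geq1$. This function is positive and non-increasing.

We now assign a position on the path to each channel. Define
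\[
\varphi_i(W)=\min\Big\{1,\Big(2-\frac{2\|W-V_i\|}{r_i}\Big)^+\Big\},\qquad
\tau(W)=1+\sum_{t\geq1}\prod_{i\leq t}\big(1-\varphi_i(W)\big).
\]
Given a name of a channel with $\dim W<d$, a search finds an index $i$ with $\|W-V_i\|<r_i/2$. Then $\varphi_i(W)=1$, so all terms with $t\geq i$ vanish and the sum can be evaluated. Its value does not depend on which index was found. Thus $\tau$ is oracle computable on these channels, and so is
\[
F(W)=P\big(W,\ \theta(\tau(W)),\ \eta(\tau(W))\big).
\]
Lemma~\ref{lem:rate} bounds the loss of $F$.

It remains to check sparsity. Let $i$ be the least index with $\varphi_i(W)>0$, so that $\|W-V_i\|<r_i$. The first $i-1$ terms of the sum equal $1$, and hence $t=\lfloor\tau(W)\rfloor\geq i$. It follows that $\eta(\tau(W))\leq\min\{\delta,r_i\}$ and $B(V_i,r_i)\subset B_t$. Lemmas~\ref{lem:path} and~\ref{lem:bad} now give $|\supp F(W)|\leq k+d$.
\end{IEEEproof}

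\subsection{Non-Computability with Fewer Letters}
\label{sec:converse}

For the converse we construct channels that react to an input distribution by reserving some outputs for the letters it neglects. The parameter $v_x$ below indicates to what extent the letter $x$ is used.

\begin{lemma}
\label{lem:channels}
Let $2\leq N\leq m$. There is a Lipschitz map $\Phi_N:[0,1]^n\to\CH$, built from rational constants by finitely many additions, multiplications, minima, and maxima, such that $W=\Phi_N(v)$ has the following properties.
\begin{enumerate}
\item[(a)] If at least $N$ coordinates of $v$ lie in $\{0,1\}$, then $C(W)=\log N$.
\item[(b)] If at least $j$ coordinates of $v$ equal $0$, where $j<N$, then $\supp W_x\subset\{j+1,\dots,N\}$ for every $x$ with $v_x=1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give the letter $x$ the initial score $a_x^1=x+nv_x$. For the stages $y=1,\dots,N$ define
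\[
a_*^y=\min_xa_x^y,\qquad
\psi_x^y=(1+a_*^y-a_x^y)^+,\qquad
a_x^{y+1}=a_x^y+4n\psi_x^y,\qquad
w_x^y=(2\psi_x^y-1)^+.
\]
Both $\psi_x^y$ and $w_x^y$ lie in $[0,1]$. Set $W(y|x)=0$ for $y>N$ and
\[
W(y|x)=w_x^y\prod_{y'<y}(1-w_x^{y'})\quad\text{for }y<N,\qquad
W(N|x)=\prod_{y'<N}(1-w_x^{y'}).
\]
Each row sums to $1$, and the map $v\mapsto W$ has the stated form.

Call $x$ \emph{fresh} at stage $y$ if $v_x\in\{0,1\}$ and $a_x^y=a_x^1$. Fresh letters have distinct integer scores. These lie in $[1,n]$ if $v_x=0$ and in $[n+1,2n]$ if $v_x=1$. Stage $y$ changes only the scores in $[a_*^y,a_*^y+1)$, and this interval contains one integer. So at most one letter ceases to be fresh at each stage.

(a) At every stage $y\leq N$ some letter is fresh, so $a_*^y\leq2n$. Let $x$ attain this minimum. Then $w_x^y=1$. For $y'<y$ we have $4n\psi_x^{y'}\leq a_x^y\leq2n$, and hence $w_x^{y'}=0$. Thus $W(y|x)=1$. Each of the $N$ outputs is produced noiselessly by some letter, and $C(W)=\log N$.

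(b) At every stage $y\leq j$ some letter with a zero coordinate is fresh, so $a_*^y\leq n$. If $v_x=1$, then $a_x^y\geq n+1$. Hence $\psi_x^y=0$ and $W(y|x)=0$.
\end{IEEEproof}

To pass from distributions to parameters, fix a rational $\sigma\in(0,\frac1{2n}]$ and define
\[
\kappa(p)_x=\min\{1,p_x/\sigma\},\qquad\gamma(\sigma)=h_2(n\sigma)+n\sigma\log n.
\]
Note that $\gamma(\sigma)\to0$ as $\sigma\to0$. Call $x$ \emph{heavy} if $\kappa(p)_x=1$. Every $p$ has a heavy letter. Let $X\sim p$ be the input, $Y$ the output, and $E$ the indicator that $X$ is not heavy. Then $\Pr(E=1)\leq n\sigma\leq\frac12$, so
\[
I(X;Y)\leq H(E)+I(X;Y|E)\leq\gamma(\sigma)+I(X;Y|E=0).
\]
Consequently, if there are at most $k$ heavy letters, or if the heavy letters together reach at most $k$ outputs, then
\begin{equation}
\label{eq:heavy}
I(p,W)\leq\log k+\gamma(\sigma).
\end{equation}

We would like to find a fixed point of $\kappa\circ F\circ\Phi_m$. Brouwer's theorem does not apply, because $F$ is not defined on all channels. The following lemma replaces it. Let $Z_j$ be the $j$-skeleton of the cube $[0,1]^n$, that is, the set of points with at most $j$ coordinates outside $\{0,1\}$. Let
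\[
T_d=\{v\in Z_d:\ v\text{ is computable or has at most }d-1\text{ irrational coordinates}\}.
\]
Note that $Z_{d-1}\subset T_d$ and that $T_1$ consists of the computable points on the edges.

\begin{lemma}
\label{lem:fixed}
Let $1\leq d\leq n$. Every oracle computable map $g:T_d\to Z_{d-1}$ has a fixed point. For $d=1$ it suffices that $g$ is Banach-Mazur computable.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

\begin{proposition}
\label{prop:converse}
Let $d\geq1$, $n\geq m+d$, and $1\leq k<m$. Every $(k+d)$-sparse oracle computable function $F$ on $\CH_{d-1}$ has loss at least $\log\frac mk$. For $d=1$, the same holds for every $(k+1)$-sparse Banach-Mazur computable function $F$ on $\CH_c$.
\end{proposition}
\begin{IEEEproof}
Suppose that the loss is smaller. Choose $\sigma$ so that the loss is less than $\log\frac mk-\gamma(\sigma)$.

Let $v\in T_d$ and $W=\Phi_m(v)$. If $v$ is computable, so is $W$. Otherwise $v$ has at most $d-1$ irrational coordinates. Truncating them to $j+O(1)$ bits and applying $\Phi_m$ gives a rational channel within $2^{-j}$ of $W$ whose complexity is at most $(d-1)j+O(\log j)$. In both cases $W$ lies in the domain of $F$. Hence
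\[
g=\kappa\circ F\circ\Phi_m
\]
is defined on $T_d$, and it is computable in the same sense as $F$.

Every $v\in T_d$ has at least $n-d\geq m$ coordinates in $\{0,1\}$. By Lemma~\ref{lem:channels}(a), $C(W)=\log m$, and therefore
\begin{equation}
\label{eq:good}
I(F(W),W)>\log k+\gamma(\sigma).
\end{equation}
By \eqref{eq:heavy}, $F(W)$ has at least $k+1$ heavy letters. Its support has at most $k+d$ letters, so at most $d-1$ of them are not heavy. This means that $g(v)\in Z_{d-1}$.

By Lemma~\ref{lem:fixed}, there is a $v\in T_d$ with $g(v)=v$. For $W=\Phi_m(v)$, the heavy letters of $F(W)$ are then exactly those with $v_x=1$, and $v$ has at least $n-k-d\geq m-k$ zero coordinates. By Lemma~\ref{lem:channels}(b), the heavy letters reach only the $k$ outputs $m-k+1,\dots,m$. Now \eqref{eq:heavy} contradicts \eqref{eq:good}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:computable}]
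For $s=1$, a constant function has loss $\log m=\lambda(0)$. For $s\geq2$, apply Proposition~\ref{prop:achievability} with $d=1$ and $k=\min\{m,s-1\}$, and restrict the function to $\CH_c$. This gives $L_{\rm BT}(s)\leq\lambda(s-1)$.

The bound $L_{\rm BM}(s)\geq\lambda(s-1)$ is trivial for $s>m$. For $s\leq m$ it is Proposition~\ref{prop:converse} with $d=1$ and $k=\max\{1,s-1\}$. Since $L_{\rm BM}(s)\leq L_{\rm BT}(s)$, the theorem follows.
\end{IEEEproof}

\subsection{Discussion}

\begin{remark}
It is essential that the algorithm computes a function of the channel. Suppose that its result may depend on the representation. By \eqref{eq:classical}, it can then search for a rational distribution on at most $s$ letters whose rate exceeds $C(W)-\lambda(s)-\epsilon$. The additional letter in Theorem~\ref{thm:computable} is the cost of obtaining the same distribution from all representations.
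\end{remark}

\begin{remark}
The non-computability proved in \cite{BSP} disappears when any positive loss in rate is accepted. Under the cardinality bound it persists and has a definite size. For binary outputs and $n\geq3$, two letters always achieve capacity, yet every computable function with two letters has the largest possible loss of one bit. With three letters the loss can be made arbitrarily small, whatever the value of $n$.
\end{remark}

% =====================================================================
\section{Sparse Input Distributions beyond Computable Channels}
\label{sec:beyond}

The function of Proposition~\ref{prop:achievability} is defined only on a small open set of channels. A channel that is known through measurements of increasing precision need not lie in this set.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 2:} How many letters are needed if the algorithm must accept every channel? How does this number grow between the computable channels and all channels?
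\end{tcolorbox}

For all channels, continuity alone is already an obstruction.

\begin{theorem}
\label{thm:all}
Let $n,m\geq2$, $1\leq s\leq n$, and $N=\min\{m,n-s+1\}$. For every continuous $s$-sparse function $F$ on $\CH$ there is a channel $W$ with
\[
C(W)=\log N\qquad\text{and}\qquad I(F(W),W)=0.
\]
Moreover, $L_{\rm all}(s)=\log N$, and this loss is approached with a fixed set of $s$ letters.
\end{theorem}
\begin{IEEEproof}
The first claim is trivial for $N=1$, so let $N\geq2$. By Brouwer's theorem, the map $\kappa\circ F\circ\Phi_N$ has a fixed point $v\in[0,1]^n$. It has at least $n-s\geq N-1$ coordinates equal to $0$ and at least one equal to $1$. Let $W^\sigma=\Phi_N(v)$. By Lemma~\ref{lem:channels}, $C(W^\sigma)=\log N$, and the heavy letters of $F(W^\sigma)$ reach only the output $N$. By \eqref{eq:heavy}, $I(F(W^\sigma),W^\sigma)\leq\gamma(\sigma)$. The set $\CH$ is compact and $C$, $I$, and $F$ are continuous. Any limit point of $W^\sigma$ as $\sigma\to0$ is therefore the desired channel. In particular, $L_{\rm all}(s)\geq\log N$.

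For the upper bound, let $S=\{1,\dots,s\}$ and let $C_S(W)$ be the capacity with inputs restricted to $S$. Given an input $X$, put $E=0$ if $X\in S$ and $E=X$ otherwise. Then
\[
I(X;Y)\leq H(E)+I(X;Y|E)\leq\log(n-s+1)+C_S(W).
\]
Together with $C(W)\leq\log m$, this gives $C(W)-C_S(W)\leq\log N$. The maximizer of $I(p,W)-\epsilon\|p\|_2^2$ over $\sP(S)$ has rate at least $C_S(W)-\epsilon$. For rational $\epsilon>0$ it is oracle computable on $\CH$, as in Lemma~\ref{lem:rate}.
\end{IEEEproof}

\begin{remark}
\label{rem:uniform}
A uniformly continuous $s$-sparse function on $\CH_c$ extends to a continuous $s$-sparse function on $\CH$ with the same loss. By Theorem~\ref{thm:all}, for $n\geq m+2$ and $\epsilon<1$ no $(m+1)$-sparse function as in Corollary~\ref{cor:computable} is uniformly continuous. An oracle machine computing such a function must therefore read some channels to arbitrarily high precision for a fixed, sufficiently small output error.
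\end{remark}

The transition between Theorems~\ref{thm:computable} and~\ref{thm:all} is governed by the dimension.

\begin{theorem}
\label{thm:dimension}
Let $\alpha\geq0$, $d=\lfloor\alpha\rfloor+1$, $m\geq2$, and $n\geq m+d$. Then for all $s\geq1$,
\[
L_\alpha(s)=\lambda(s-d).
\]
\end{theorem}
\begin{IEEEproof}
We have $\CH_{d-1}\subset\CH_\alpha\subset\{W:\dim W<d\}$. For $s\leq d$, a constant function gives the upper bound $\log m$. For $s>d$, use Proposition~\ref{prop:achievability} with $k=\min\{m,s-d\}$. The lower bound is trivial for $s\geq m+d$. Otherwise $k=\max\{1,s-d\}$ satisfies $k<m$ and $s\leq k+d$, so Proposition~\ref{prop:converse} applies.
\end{IEEEproof}

This yields the algorithmic cardinality bound for all alphabet sizes.

\begin{corollary}
Let $n,m\geq2$ and $\alpha\geq0$. The least $s$ with $L_\alpha(s)=0$ is $\min\{n,\ m+1+\lfloor\alpha\rfloor\}$.
\end{corollary}
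\begin{IEEEproof}
Let $d=\lfloor\alpha\rfloor+1$. Theorem~\ref{thm:all} shows that $n$ letters suffice, and Proposition~\ref{prop:achievability} shows that $m+d$ letters suffice. If $n\leq m$, a noiseless channel gives $L_\alpha(n-1)\geq\log\frac n{n-1}$. If $n>m$, apply Proposition~\ref{prop:converse} with $k=m-1$ and with $\min\{d,n-m\}$ in place of $d$. This gives $L_\alpha(\min\{n,m+d\}-1)\geq\log\frac m{m-1}$.
\end{IEEEproof}

% =====================================================================
\section{Conclusion}
\label{sec:conclusion}

For channels with more inputs than outputs, the cardinality bound of $m$ letters cannot be met by a computable function of the channel, even if a small loss in rate is accepted. On computable channels exactly one further letter is needed, and the entire trade-off between support size and worst-case loss is shifted by this letter. Each full unit of effective dimension costs one more letter, until the whole input alphabet is in use.

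Two questions remain. We have not determined the exact value of $L_\alpha(s)$ for $n\leq m+\lfloor\alpha\rfloor$, only when it vanishes. Also, the construction makes no attempt at efficiency. Remark~\ref{rem:uniform} excludes a running time that is independent of the channel for $n\geq m+2$, but it leaves room for good bounds in terms of the length of the channel's description.

% =====================================================================
\appendices

\section{Covering the Channels of Small Dimension}
\label{app:cover}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
Choose an integer $a$ with $2^{2d+1-a}\leq\rho$. By running all programs in parallel, enumerate without repetition the pairs $(V,j)$ of a rational channel and an integer $j\geq2$ for which
\[
2^{K(V)}\leq\frac{2^{dj-a}}{j^2}.
\]
The list is infinite, since each $V$ appears with all large $j$. Assign the center $V$ and the radius $2^{2-j}$ to the pair $(V,j)$. Counting programs shows that at most $2^{dj-a+1}/j^2$ channels appear with a given $j$. Hence
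\[
\sum_ir_i^d\leq\sum_{j\geq2}\frac{2^{dj-a+1}}{j^2}\,2^{(2-j)d}\leq2^{2d+1-a}\leq\rho.
\]
If $\dim W<d$, there are a $\zeta>0$ and infinitely many $j$ for which some rational channel $V$ satisfies $\|V-W\|\leq2^{-j}$ and $K(V)\leq(d-\zeta)j$. For large such $j$ the pair $(V,j)$ is listed, and $\|V-W\|$ is at most a quarter of its radius.
\end{IEEEproof}

\section{A Fixed Point Theorem for Points of Small Dimension}
\label{app:fixed}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fixed}]
\emph{Case $d=1$.} The values of $g$ are vertices of the cube, so they can be read off exactly from approximations. We show that $g$ takes the same value at both ends of every edge. Then $g$ is constant on the vertices, and this constant is a fixed point.

Suppose that the values at the ends of some edge differ. The dyadic points of this edge form a computable sequence, so by Banach-Mazur computability their images can be computed. Bisection gives a computable nested sequence of dyadic intervals of lengths $2^{-j}$, each with different values of $g$ at its ends. Their common point $v$ is computable. As $g(v)$ is one fixed vertex, we can compute for each $j$ an endpoint $e_j$ of the $j$-th interval with $g(e_j)\neq g(v)$.

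Take a Turing machine whose halting set $\mathcal A$ is not recursive. Put $v^{(l)}=e_j$ if the machine halts on input $l$ after exactly $j$ steps, and $v^{(l)}=v$ if it never halts. If it has not halted after $j$ steps, then $v^{(l)}$ lies in the $j$-th interval. Hence $(v^{(l)})_l$ is a computable sequence, and so is $(g(v^{(l)}))_l$. But $l\in\mathcal A$ if and only if $g(v^{(l)})\neq g(v)$. This decides $\mathcal A$, a contradiction.

\emph{Case $d\geq2$.} We use homology with rational coefficients \cite{Hatcher}. Write $Z=Z_{d-1}$. Since the cube is contractible, $Z$ is connected, its reduced homology vanishes outside degree $d-1$, and $H_{d-1}(Z)$ is spanned by the boundaries of the $d$-dimensional faces of the cube.

Let $Q$ be an oriented $d$-dimensional dyadic subcube of such a face. Every point of $\partial Q$ has at most $d-1$ irrational coordinates. Hence $\partial Q\subset T_d$, and we can define
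\[
\chi(Q)=g_*[\partial Q]\in H_{d-1}(Z).
\]
This class has two properties.

First, $\chi(Q)$ can be computed from $Q$. Fix a rational triangulation of $Z$ and a rational Lebesgue number for its cover by open vertex stars. Since $\partial Q$ is a compact rational polyhedron in the domain of $g$, we can compute a modulus of continuity of $g$ on $\partial Q$. We triangulate $\partial Q$ finely enough and evaluate $g$ accurately enough at the vertices to obtain a simplicial approximation of $g|_{\partial Q}$. The class $\chi(Q)$ is then found by finite linear algebra.

Second, $\chi$ is additive. Let $Q_1,\dots,Q_{2^d}$ be the subcubes of half the side length, oriented like $Q$. The union of their boundaries lies in $T_d$, and $[\partial Q]=\sum_i[\partial Q_i]$ in its homology. Applying $g_*$ gives $\chi(Q)=\sum_i\chi(Q_i)$.

Suppose that $\chi$ is nonzero on some face. By these two properties we can compute a nested sequence of dyadic cubes with nonzero $\chi$, halving the side length at each step. Their common point $v$ is computable, so $v\in T_d$ and $g$ is continuous at $v$. For a small enough cube $Q$ of the sequence, $g(\partial Q)$ therefore lies in an open vertex star containing $g(v)$. This star is contractible and $d-1\geq1$, so $\chi(Q)=0$, a contradiction.

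Thus the continuous map $g|_Z:Z\to Z$ induces zero on $H_{d-1}(Z)$, and its Lefschetz number is $1$. A continuous self-map of a finite polyhedron with nonzero Lefschetz number has a fixed point \cite[Thm.~2C.3]{Hatcher}.
\end{IEEEproof}

% =====================================================================
\end{document}
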